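# Exact Adjacency Recovery for DAGs via Magnetic Laplacian Encodings

Claude

*Autonomous unpublished manuscript*

## Abstract

Siraudin and Morris proved that the magnetic Laplacian positional encoding (mLPE) is sufficiently out-adjacency-identifying: it can approximate node embeddings from which a bilinear decoder reads off the edges of a directed acyclic graph. Their proof combines two lemmas on a square-root factorization with a sorting argument and the universality of DeepSets. We give a shorter proof that needs no approximation. It rests on one matrix identity and on linear interpolation in one variable. The conclusion is also stronger. At the same embedding dimension, one ReLU network with one hidden layer and one fixed bilinear form output exactly $A-A^\top$, where $A$ is the adjacency matrix, for all DAGs up to a given size and all choices of eigenbasis.

## 1 Introduction

A graph autoencoder stores a graph as one vector per node and recovers its edges from pairwise scores. One wrong edge can create a cycle in a *directed acyclic graph* (DAG), so it matters whether the architecture can reconstruct its input without loss. For undirected graphs, Müller and Morris [10] studied this ability through *adjacency-identifying* positional encodings. Siraudin and Morris [11, Theorem 4.1] proved a directed counterpart for the *magnetic Laplacian positional encoding* (mLPE), which underlies their latent diffusion model for DAGs.

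Their argument has four stages. A case analysis recovers the edges from the real and imaginary parts of the magnetic Laplacian. Two bilinear heads then obtain these parts from a square-root factor whose columns may be permuted. Next, sorting slightly perturbed eigenvalues gives a permutation-invariant function close to this factor. Finally, the universality of DeepSets [13] supplies a network close to that function.

We ask three things of a simpler proof. **(R1)** It should keep the architecture, the embedding dimension, and the class of graphs. **(R2)** It should construct the network directly, so that no universality theorem carries the difficulty. **(R3)** Its parameters should not depend on the input graph. The last requirement excludes an empty shortcut: if an embedding matrix $P$ has orthonormal rows, the decoder weight $P^\top AP$ reproduces $A$ merely by storing it.

**Present work** We give a proof that meets **R1**–**R3**. Specifically, we

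1. decode from the imaginary part of the magnetic Laplacian alone, which removes the square root, the second head, and the case analysis;
2. build the encoder by interpolation on disjoint intervals of the real line, which removes the sorting, the permutation matrices, the universality theorem, and all error estimates;
3. obtain exact reconstruction, with one set of parameters for all DAGs up to a given size.

*The whole argument, given in Appendix A.1, uses only matrix multiplication and linear interpolation.*

## 2 Related work

**Adjacency-identifying encodings** Müller and Morris [10] introduced this notion for graph transformers. To establish it, they added learnable eigenvalue offsets to the Laplacian encoding of Kreuzer et al. [6]. The closest work to ours is [11], which contains the only earlier proof of the directed theorem that we know. We keep two ideas from [10, 11]: offsets distinguish the eigenvectors, and a bilinear layer multiplies spectral factors back together.

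**Hermitian matrices of directed graphs** It is well known that the imaginary part of a Hermitian adjacency matrix records edge directions [4, 8]. Geisler et al. used magnetic eigenvectors as positional encodings [2] and noted that, for suitable potentials, the magnetic Laplacian determines the graph [3]. Han et al. [5] decode directions on a ring from the sign of its imaginary part. Antisymmetric scores built from real and imaginary parts also appear in ComplEx [12]. We claim no novelty for these facts.

**Univariate networks** A continuous piecewise linear function of one variable is a ReLU network with one hidden layer; see, e.g., [1, Theorem 2.2]. We include the one-line formula. Placing several functions on disjoint intervals of one univariate function is also an old device, used for instance by Maiorov and Pinkus [9]. Our contribution is the observation that these tools suffice to make the sum in the mLPE output the required coordinates exactly.

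## 3 Background

**Notations** Write $[n]=\{1,\dots,n\}$. Graphs are directed and have no self-loops. The adjacency matrix $A\in\{0,1\}^{n\times n}$ has $A_{ij}=1$ exactly when $i\to j$ is an edge. A *sink* is a node with no outgoing edge. Let $A_s=A\lor A^\top$, with diagonal degree matrix $D_s$. For fixed $q>0$, the *magnetic Laplacian* is the Hermitian matrix with entries

$$
(L_q)_{ij}=(D_s)_{ij}-(A_s)_{ij}\,e^{2\pi\mathrm{i}q(A_{ij}-A_{ji})}.
$$

An *eigendecomposition* is a factorization $L_q=U\Lambda U^*$, where $U=U^R+\mathrm{i}U^I$ is unitary and $U^R$, $U^I$, and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ are real. Put $c=\cos(2\pi q)$ and $s=\sin(2\pi q)$. We assume $s\neq0$, since the decoder of [11] divides by $s$.

### 3.1 Out-adjacency-identifying positional encodings

The following definitions are those of [11].

**mLPE** Given offsets $\epsilon_j\in\mathbb R$ and feed-forward networks $\phi\colon\mathbb R^3\to\mathbb R^d$ and $\rho\colon\mathbb R^d\to\mathbb R^d$, the mLPE is the matrix $P\in\mathbb R^{n\times d}$ with rows

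$$
P_i=\rho\Big(\sum_{j=1}^n\phi\big(U^R_{ij},\,U^I_{ij},\,\lambda_j+\epsilon_j\big)\Big).\tag{1}
$$

**Scores** Four real $d\times d$ weight matrices turn any $P\in\mathbb R^{n\times d}$ into scores

$$
\tilde P=\frac1{\sqrt d}(PW^{K_R})(PW^{Q_R})^\top+\frac{2-c}{s}\cdot\frac1{\sqrt d}(PW^{K_I})(PW^{Q_I})^\top.\tag{2}
$$

The matrix $P$ is *out-adjacency-identifying* if some choice of weights gives

$$
\tilde P_{ij}=\max_k\tilde P_{ik}\iff A_{ij}=1.\tag{3}
$$

The mLPE is *sufficiently out-adjacency-identifying* if suitable parameters bring it arbitrarily close, in Frobenius norm, to such a matrix.

**Sinks** In [11], condition (3) is stated for every node $i$, but it must be read as a condition on non-sinks. Every row has a maximum, so no matrix satisfies (3) throughout the row of a sink, and every DAG has a sink. The proof in [11] tacitly uses this reading when it takes the row maximum to be the score of an outgoing edge. We adopt it as well. Our scores nevertheless determine every row of $A$, including the rows of sinks.

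## 4 Exact adjacency recovery

### 4.1 Encoding and decoding DAGs

Our main result gives the score matrix explicitly.

**Theorem 4.1.** *Fix $N\geq1$ and $q$ as above, and let $d=2N$. There are offsets $\epsilon_1,\dots,\epsilon_N$, a ReLU network $\phi$ with one hidden layer, and decoder weights such that, with $\rho$ the identity, the mLPE satisfies*

$$
\tilde P=A-A^\top
$$

*for every DAG on at most $N$ nodes and every eigendecomposition of its magnetic Laplacian. In particular, the mLPE is out-adjacency-identifying, and hence sufficiently out-adjacency-identifying.*

The proof is in Appendix A.1. It shows that a fixed bilinear form maps the embedding $[U^R\Lambda,\,U^I]$ to $A-A^\top$. To compute this embedding, $\phi$ treats $\lambda_j+\epsilon_j$ as an address that specifies both an output coordinate and a multiplier.

Taking $N=n$ gives the theorem of [11], at the dimension $d=2n$ used in their proof. Repeated eigenvalues, isolated nodes, and arbitrary eigenvector phases are all allowed. The identity map $\rho$ is itself a ReLU network, because $z=\operatorname{ReLU}(z)-\operatorname{ReLU}(-z)$.

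### 4.2 Extending to other settings

Small changes to the construction cover other activations, sink rows, and graphs with cycles. Theorem 4.1 does not depend on these extensions, which are proved in Appendix A.2.

**Proposition 4.2.** *Fix $N$ and $q$. Each of the following holds with parameters shared by all the stated graphs on at most $N$ nodes and all their eigendecompositions.*

*(a) For DAGs, an mLPE with any continuous non-polynomial activation approximates the embedding of Theorem 4.1 to any prescribed accuracy.*

*(b) For DAGs and $d=3N$, a ReLU mLPE satisfies (3) for all pairs except $(i,i)$ with $i$ a sink. This is the smallest possible number of exceptions.*

*(c) For arbitrary directed graphs and $d=2N$, a ReLU mLPE is out-adjacency-identifying.*

## 5 Limitations and possible remedies

Like the theorem of [11], our result concerns representability with the full eigenbasis. It does not address training or truncated spectra. Moreover, $\phi$ uses four hidden units per pair of an eigenvalue and an index, so a network serving all DAGs on $N$ nodes is very wide. The earlier proof gives no bound on the width. For a dataset of $M$ graphs with eigenvalues listed in increasing order, one may keep only the pairs that occur, and $4MN$ units suffice.

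## 6 Conclusion

We proved the out-adjacency-identifying property of the mLPE from one matrix identity and one interpolation step. The proof makes the approximation in the original theorem exact and shows that the encoder and decoder can be fixed before the graph is known.

## A Method details and proofs

### A.1 Proof of the main theorem

**Theorem 4.1 (restated).** *For $d=2N$ and $\rho$ the identity, one choice of offsets, one-hidden-layer ReLU network $\phi$, and decoder weights gives $\tilde P=A-A^\top$ for all DAGs on $n\le N$ nodes and all eigendecompositions. In particular, the mLPE is out-adjacency-identifying.*

*Proof.* Let $X=U^R\Lambda$ and $Y=U^I$, each padded with zero columns to size $n\times N$. We first decode $[X,Y]$ and then show that the mLPE computes it.

**Decoder.** The number $A_{ij}-A_{ji}$ lies in $\{-1,0,1\}$ and vanishes when $(A_s)_{ij}=0$. Hence $\Im L_q=-s(A-A^\top)$. Taking imaginary parts in $L_q=(U^R+\mathrm{i}U^I)\Lambda(U^R-\mathrm{i}U^I)^\top$ therefore gives

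$$
s(A-A^\top)=XY^\top-YX^\top=[X,Y]\,J\,[X,Y]^\top,
\qquad J=\begin{bmatrix}0&I_N\\-I_N&0\end{bmatrix}.\tag{4}
$$

Choose $W^{K_R}=(\sqrt d/s)J$, $W^{Q_R}=I_d$, and $W^{K_I}=W^{Q_I}=0$. Then $P=[X,Y]$ has scores $\tilde P=A-A^\top$. A DAG has no pair of opposite edges, so these scores equal $1$ on edges and are at most $0$ elsewhere. This gives (3) at every non-sink.

**Encoder.** Let $S$ be the set of all eigenvalues of magnetic Laplacians of DAGs on at most $N$ nodes. It is finite, since there are finitely many such graphs. Set $\epsilon_j=j\delta$, with $\delta>0$ chosen so that the numbers $\lambda+\epsilon_j$, for $(\lambda,j)\in S\times[N]$, are distinct. This excludes only finitely many values of $\delta$. Choose $\eta>0$ so that the closed intervals of radius $\eta$ around these numbers are disjoint.

Let $e_1,\dots,e_N$ be the standard basis of $\mathbb R^N$. Define $f,g\colon\mathbb R\to\mathbb R^N$ on these intervals by

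$$
f(\lambda+\epsilon_j+\eta x)=\lambda x\,e_j,\qquad
g(\lambda+\epsilon_j+\eta x)=x\,e_j\qquad(|x|\le1).\tag{5}
$$

Interpolate linearly across the gaps, and extend by constants on the two unbounded ends. Each $h\in\{f,g\}$ is then continuous and piecewise linear, so

$$
h(t)=h(t_1)+\sum_{k=1}^r a_k\operatorname{ReLU}(t-t_k),
$$

where $t_1<\dots<t_r$ are the interval endpoints and $a_k\in\mathbb R^N$ is the change in the slope of $h$ at $t_k$. Thus

$$
\phi(x,y,t)=\big[f(t+\eta x),\ g(t+\eta y)\big]
$$

is a ReLU network with one hidden layer. The entries of a unitary matrix have modulus at most $1$, so (5) applies to every summand in (1), and

$$
P_i=\sum_{j=1}^n\big[\lambda_jU^R_{ij}\,e_j,\ U^I_{ij}\,e_j\big]=[X_i,\,Y_i].
$$

All parameters were chosen from $N$ and $q$ alone. ∎

### A.2 Proofs of the extensions

*Proof of Proposition 4.2.* **(a)** We use the following theorem of Leshno et al. [7]. If $\sigma\colon\mathbb R\to\mathbb R$ is continuous and not a polynomial, then the linear span of the functions $z\mapsto\sigma(w^\top z+b)$ is uniformly dense in $C(K)$ for every compact $K\subset\mathbb R^m$.

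All inputs to $\phi$ lie in the compact set $[-1,1]^2\times\{\lambda+\epsilon_j:\lambda\in S,\ j\in[N]\}$. Given $\gamma>0$, approximate $\phi$ on this set by a $\sigma$-network with Euclidean error at most $\gamma$. Each sum in (1) moves by at most $N\gamma$, and all the new sums lie in one closed ball. Let $\rho$ be a $\sigma$-network within $\gamma$ of the identity on that ball. The total Frobenius error is at most $\sqrt N(N+1)\gamma$, which can be made arbitrarily small.

**(b)** Append $g(t+\eta x)$ to the output of $\phi$. Then $P=[X,Y,Z]$, where $Z$ is $U^R$ padded with zero columns. Since $YY^\top+ZZ^\top=\Re(UU^*)=I_n$, equation (4) shows that a fixed bilinear form gives

$$
\tilde P=\tfrac1s(XY^\top-YX^\top)+\tfrac12(YY^\top+ZZ^\top)=A-A^\top+\tfrac12I_n.
$$

The row of a non-sink is maximized exactly at its out-neighbors. The row of a sink is maximized only on the diagonal. As noted in Section 3.1, one exception per sink is unavoidable.

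**(c)** Form $S$ from all directed graphs on at most $N$ nodes. Its elements are nonnegative, because $L_q$ is Hermitian and diagonally dominant with nonnegative diagonal. Replace both right-hand sides in (5) by $\sqrt\lambda\,x\,e_j$. The encoder now outputs $P=[X,Y]$ with $X+\mathrm{i}Y=U\Lambda^{1/2}$, up to zero padding. This is the embedding that [11] approximates.

We have $PP^\top=\Re L_q$ and $PJP^\top=-\Im L_q=s(A-A^\top)$, as the computation of $\Im L_q$ did not use acyclicity. Change $W^{K_R}$ to $\sqrt d\,\big(\tfrac{1-c}{s}J-I_d\big)$ and keep the other weights. Then

$$
\tilde P=(1-c)(A-A^\top)-\Re L_q.
$$

The diagonal entries are at most $0$. For $i\neq j$, the entry $\tilde P_{ij}$ equals $1$, $1$, $2c-1$, or $0$ when $(A_{ij},A_{ji})$ is $(1,0)$, $(1,1)$, $(0,1)$, or $(0,0)$, respectively. Since $s\ne0$ implies $c<1$, all scores are at most $1$, with equality exactly on edges. Hence (3) holds at every non-sink. ∎
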